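\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,enumitem}
\DeclareMathOperator{\ReLU}{ReLU}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\g}{\tilde{\mathbf g}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\A}{\mathcal A}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Approximating FLTrust With One Division:\\ The Trade-Off Between Degree and Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ByITFL makes the Byzantine-resilient aggregation rule FLTrust private by replacing ReLU with a polynomial and letting the federator divide two masked sums. The number of users limits the degree. Since quotients of polynomials approximate a single ReLU far better than polynomials do, we ask whether the division can be put to better use. We prove that the best quotient of two polynomials of total degree $D$ approximates the average of $n$ ReLUs with error $D^{-1}\exp(-\pi\sqrt{D/n}+O(1+(D/n)^{1/4}))$, uniformly in $n$ and $D$. The same law holds for the FLTrust aggregate when $D\le n^5$. Hence, polynomial trust scores are order-optimal at every degree that ByITFL can decode. For $D=o(n)$, division does not even improve the leading constant for the average trust score.
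\end{abstract}

\section{Introduction}
In federated learning (FL)~\cite{mcmahan}, a federator trains a model by repeatedly aggregating updates that users compute on their own data. Secure aggregation~\cite{bonawitz} hides the individual updates, while resilience against Byzantine users requires a non-linear aggregation rule~\cite{blanchard}. Achieving both means evaluating a non-linear function on hidden inputs.

ByITFL, proposed by Xia, Hofmeister, Egger and Bitar~\cite{xia}, does this for FLTrust~\cite{cao}. FLTrust weights each update by a trust score (TS), the ReLU of its cosine with a reference update. ByITFL replaces ReLU by a polynomial, evaluates the numerator and the denominator of the weighted average on secret shares using Lagrange coded computing~\cite{yu}, and reveals their quotient. The required number of users grows linearly with the degree. The extended version~\cite{xia2} also uses polynomial TSs.

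This architecture could evaluate any quotient of polynomials of the same degree, and there is reason to expect a large gain. Polynomials of degree $D$ approximate $|x|$, and hence ReLU, with error $\Theta(1/D)$~\cite{bernstein}. Newman~\cite{newman} discovered that quotients achieve $e^{-\Theta(\sqrt D)}$, and the exact order is $e^{-\pi\sqrt D}$~\cite{bulanov,vyacheslavov,stahl}. However, FLTrust contains $n$ ReLUs and the federator divides only once. Can the users share this division?

The standard way to combine rational approximants is to put them over a common denominator, as in~\cite{brs} for threshold functions and in~\cite{telgarsky} for ReLU networks. This leaves degree $D/n$ to each user. Sherstov~\cite{sherstov} proved that this method is essentially optimal for sign-representing a conjunction of a fixed number of Boolean functions, and Kothari et al.~\cite{kothari} limit the gain from division in exact representations of Boolean functions. Neither result bounds the approximation error of a long sum. Making all inputs equal gives the lower bound $\Omega(e^{-\pi\sqrt D})$, so at $D=n$ these arguments place the error between $e^{-\pi\sqrt n}$ and $1/n$. No restriction to a line can close the gap. Along a line, an average of ReLUs is convex and Lipschitz, and quotients approximate such functions within $O(1/D^2)$~\cite{popov}. We are not aware of an earlier result that determines the joint dependence on $n$ and $D$.

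We show that the optimal error is
\begin{equation}\label{eq:law}
\frac1D\exp\Big(-\pi\sqrt{\kappa}+O\big(1+\kappa^{1/4}\big)\Big),\qquad \kappa=\frac Dn .
\end{equation}
This holds for the average TS (Theorem~\ref{thm:main}) and, if $D\le n^5$, for the FLTrust aggregate (Theorem~\ref{thm:flt}). Thus, the division cannot be shared: Newman's gain appears only once the degree exceeds the number of users, which is outside the range of ByITFL. For $D=o(n)$, we also find the exact leading constant for the average TS (Theorem~\ref{thm:const}). The main step is a direct-sum argument. From any approximant of a sum of $n$ terms, it extracts an approximant of one term with roughly $1/n$ of the error, whose denominator grows near zero like a polynomial of degree about $D/n$.

\section{System Model and Preliminaries}
We write $[n]=\{1,\dots,n\}$ and $\ReLU(x)=\max(0,x)$. Vectors are bold, and $\|\cdot\|$ is the Euclidean norm. Degree means total degree, and $n,D\ge1$ are integers with $\kappa=D/n$. The constants $C,C_0,C_1$ and those in $O(\cdot)$, $\Omega(\cdot)$, $\Theta(\cdot)$ are absolute, $C$ may change between occurrences, and $\kappa_0$ is a sufficiently large absolute integer. We denote by $E_k(f)$ the least uniform error on $[-1,1]$ of a polynomial of degree at most $k$ approximating $f$.

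\subsection{System Model}
The federator holds a public unit vector $\g_0\in\mathbb R^d$, $d\ge3$, and user $i\in[n]$ holds a normalized update $\g_i\in\mathbb R^d$, $\|\g_i\|=1$. Let $x_i=\langle\g_0,\g_i\rangle$ and $\TS_i=\ReLU(x_i)$. Up to a public scale factor, FLTrust outputs
\[
\mathbf g=\frac{\sum_i\TS_i\,\g_i}{\sum_i\TS_i}.
\]
A \emph{rule of degree $D$} is a map $\mathbf P/Q$, where $Q$ and the entries of $\mathbf P$ are real polynomials of degree at most $D$ in the entries of $\g_1,\dots,\g_n$, and $Q$ does not vanish on normalized inputs. By connectedness, we may take $Q>0$. The coefficients may depend on $\g_0$, and the polynomials may couple the users arbitrarily.

A polynomial TS of degree $k$ corresponds to $D=k+1$. With $b$ Byzantine users, $t\ge1$ colluding users, $p$ dropouts and $m$ sub-vectors, the decoding condition of~\cite{xia} reads
\begin{equation}\label{eq:decode}
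n\ge 2b+(D+1)(m+t-1)+p+1 .
\end{equation}
We study the real-valued rule, before quantization. Protocols that use the finite field to compare numbers, such as~\cite{damgard}, are outside this model.

\subsection{Approximation Goals}
For the average TS, define
\[
\R(n,D)=\inf_{P,Q}\ \max_{\bm x\in[-1,1]^n}\Big|\frac{P(\bm x)}{Q(\bm x)}-\frac1n\sum_i\ReLU(x_i)\Big|,
\]
where $P,Q$ have degree at most $D$ and $Q>0$ on the cube.

The aggregate $\mathbf g$ has no continuous extension to inputs whose total TS is zero. We therefore weight the distance $\|\mathbf P/Q-\mathbf g\|$ by the average TS, and define
\[
\A(n,D)=\inf_{\mathbf P/Q}\ \max_{\g_1,\dots,\g_n}\Big\|\frac1n\sum_i\TS_i\Big(\frac{\mathbf P}{Q}-\g_i\Big)\Big\|,
\]
with the infimum over rules of degree $D$. The weight is at most one, so our lower bounds also apply to the unweighted distance.

\subsection{Known Results}
We use the following facts.
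\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item (Chebyshev, see~\cite{cheney}.) A polynomial of degree at most $D$ that is bounded in modulus by $1$ on $[c-r,c+r]$ is bounded by $(2|x-c|/r)^D$ at every real $x$ outside this interval.
\item (Bernstein~\cite{bernstein}.) As $k\to\infty$, $kE_k(|x|)\to\beta$, where $\beta=0.2801\ldots$~\cite{varga}. Hence $kE_k(\ReLU)\to\beta/2$.
\item (Jackson, see~\cite{cheney}.) If $f\in C^j[-1,1]$ and $N\ge2j$, then $E_N(f)\le(\pi/N)^j\max|f^{(j)}|$.
\item (Vyacheslavov~\cite{vyacheslavov}.) There is a quotient $r_\ell$ of polynomials of degree at most $\ell$, with denominator positive on $[-1,1]$, such that $|r_\ell(x)-|x||\le Ce^{-\pi\sqrt\ell}$ there. Passing to even parts, we may take both polynomials even.
\item (Ekeland~\cite{ekeland}.) If $\Psi$ is a differentiable function from a Banach space to $[-\varepsilon,\varepsilon]$ and $\tau>0$, then at some point of norm at most $\tau$, its derivative has norm at most $2\varepsilon/\tau$.
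\end{enumerate}

\section{Trust Scores With Few Poles}\label{sec:scheme}
When $n$ TSs are put over a common denominator, the degree of each denominator is paid $n$ times, but the excess degree of the numerators is paid only once. We therefore use poles only to resolve the kink of ReLU at scale $1/n$, and a polynomial for the rest. Combining poles with a polynomial is a known device in one variable, see, e.g.,~\cite{herremans}. The construction has three steps:
\begin{enumerate}[label=\Alph*.]
\item We \textbf{factor} $|x|$ into a smooth and a singular part.
\item We \textbf{approximate} the two factors separately.
\item We \textbf{aggregate} with the resulting TSs.
\end{enumerate}
Assume $\kappa\ge\kappa_0$, and set
\[
j=\lceil\pi\sqrt\kappa\rceil,\quad N=2jn,\quad \ell=\lfloor\kappa\rfloor-2j-3,\quad a=\pi e/n .
\]

\subsection{Factorization}
Let $f(x)=\sqrt{a^2+x^2}$ and $y=|x|/f(x)\in[0,1)$. Since $1-y^2=a^2/(a^2+x^2)$,
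\begin{equation}\label{eq:factor}
|x|=f(x)\Big[1-\frac{a^2}{(a^2+x^2)(1+y)}\Big].
\end{equation}

\subsection{Approximation of the Factors}
In the strip $|\operatorname{Im}z|\le a/2$ we have $|a^2+z^2|\ge|z|^2$, so $|f'|\le1$ there. Cauchy's estimate gives $|f^{(j)}|\le(j-1)!\,(2/a)^{j-1}$ on the real line. By (F3),
\[
E_N(f)\le\frac a2\Big(\frac{2\pi j}{Na}\Big)^j=\frac a2e^{-j}.
\]

In~\eqref{eq:factor}, first replace $y$ by $r_\ell(y)$. As $1+r_\ell(y)\ge1/2$ and $f\ge a$, the right-hand side changes by at most $Cae^{-\pi\sqrt\ell}$, and the bracket stays in $[-1,1]$. Then replace the leading factor $f$ by its best polynomial of degree $N$, which costs at most $ae^{-j}/2$.

Because $r_\ell$ is even and $y^2=x^2/(a^2+x^2)$, the function $r_\ell(y)$ is a quotient of degree at most $\ell$ in $x$. Moreover, $\sqrt\ell=\sqrt\kappa-O(1)$. Using $\ReLU(x)=(x+|x|)/2$, we obtain a function $h$ with a positive denominator of degree at most $\ell+2$, a numerator of degree at most $N+\ell+2$, and
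\begin{equation}\label{eq:upper}
\varepsilon_h:=\max_{[-1,1]}|h-\ReLU|\le\frac{C}{\min(n,D)}\,e^{-\pi\sqrt\kappa}.
\end{equation}
Over a common denominator, $\sum_ih(x_i)$ has degree at most $N+n(\ell+2)\le D-1$. If $\kappa<\kappa_0$, we instead let $h$ be the best polynomial of degree $D-1$, and \eqref{eq:upper} holds by (F2). In both cases, $\R(n,D)\le\varepsilon_h$.

\subsection{Aggregation}
Give user $i$ the positive score $h_i=h(x_i)+2\varepsilon_h$, and output $\mathbf a=\sum_ih_i\g_i/\sum_ih_i$. This is a rule of degree $D$. It satisfies $\|\mathbf a\|\le1$ and $\sum_ih_i(\mathbf a-\g_i)=\mathbf 0$. Since $|h_i-\TS_i|\le3\varepsilon_h$,
\begin{equation}\label{eq:upperA}
\A(n,D)\le6\varepsilon_h .
\end{equation}

\section{Theoretical Analysis}
We now show that no coupling between the users does substantially better. Table~\ref{tab} compares the result with the bounds that follow directly from the univariate theory.

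\begin{table}[t]
\caption{Bounds on $\R(n,D)$, up to constant factors.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
 & $D\le n$ & $D/n\to\infty$\\ \hline
Polynomial TS (upper) & $1/D$ & $1/D$\\ \hline
(F4) for each user (upper) & $1$ & $e^{-\pi\sqrt{D/n}}$\\ \hline
Equal inputs (lower) & $e^{-\pi\sqrt D}$ & $e^{-\pi\sqrt D}$\\ \hline
Theorem~\ref{thm:main} (both) & $1/D$ & $\frac1ne^{-(\pi+o(1))\sqrt{D/n}}$
\end{tabular}
\end{table}

\begin{thm}\label{thm:main}
For all $n,D\ge1$,
\[
\frac{e^{-\pi\sqrt\kappa-C(1+\kappa^{1/4})}}{D}\le\R(n,D)\le\frac{Ce^{-\pi\sqrt\kappa}}{\min(n,D)} .
\]
In particular, $\R(n,D)$ is given by~\eqref{eq:law}.
\end{thm}

Consequently, the least degree that achieves error $\epsilon$ is $\Theta(1/\epsilon)$ for $1/n\le\epsilon\le1$, and it is $(1+o(1))\frac n{\pi^2}\ln^2\frac1{n\epsilon}$ as $n\epsilon\to0$.

The proof averages the numerator and the denominator separately over all users but one. Lemma~\ref{lem:error} chooses the average so that the error is divided by about $n$. Lemma~\ref{lem:growth} does the same for the growth exponent of the denominator. Lemmas~\ref{lem:complex} and~\ref{lem:newman} treat the remaining univariate problem.

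\subsection{Dividing the Error Among the Users}

\begin{lemma}\label{lem:error}
Let $\sigma_1,\dots,\sigma_K$ be probability measures on $[0,1]$. Let $Q>0$ and $\mathcal E$ be continuous symmetric functions on $[0,1]^n$ with $|\mathcal E|\le\varepsilon$. For a vector $\bm N$ of $K$ non-negative integers with sum $n$, let $e^{\Phi(\bm N)}$ be the mean of $Q$ when its arguments are independent and $N_a$ of them have law $\sigma_a$. Suppose that $\max\Phi-\min\Phi\le Bn$, where $B\ge1$. Then there are $c\in\mathbb R$ and a finite positive measure $\lambda\ne0$ on $[0,1]^{n-1}$ such that, for every $a\in[K]$,
\begin{multline*}
\int\Big|\int Q(x,\bm y)\big(\mathcal E(x,\bm y)-c\big)\,d\lambda(\bm y)\Big|\,d\sigma_a(x)\\
\le\frac{CBK^6\varepsilon}{n}\iint Q(x,\bm y)\,d\lambda(\bm y)\,d\sigma_a(x).
\end{multline*}
\end{lemma}

\begin{proof}
If $n\le CBK^6$, take $c=0$ and any $\lambda$. We may thus assume that $n/(BK^6)$ exceeds a large constant. We say that a user drawn from $\sigma_a$ has type $a$.

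\emph{Choice of counts.} Let $A=16BK^2$, fix a count vector $\bar{\bm N}$ with entries at least $\lfloor n/K\rfloor$, and let $\bm N^*$ maximize $\Phi(\bm N)-\frac An\|\bm N-\bar{\bm N}\|^2$. Comparison with $\bar{\bm N}$ gives $\|\bm N^*-\bar{\bm N}\|\le n/(4K)$, so $N^*_a\ge n/(2K)$ for all $a$. With $\bm\alpha=\frac{2A}n(\bm N^*-\bar{\bm N})$, maximality also gives, for every count vector $\bm N^*+\bm z$,
\begin{equation}\label{eq:onesided}
\Phi(\bm N^*+\bm z)\le\Phi(\bm N^*)+\langle\bm\alpha,\bm z\rangle+\tfrac An\|\bm z\|^2 .
\end{equation}

\emph{Releasing users.} Assign types according to $\bm N^*$, and release $r=\lfloor n/(4AK)\rfloor$ users of each type. Their total number $u=rK$ lies in $[n/(8A),n/(4A)]$. For a continuous function $\theta$ on $[K]\times[0,1]$, give each released user a type and a value $(a,x)$ with weight $e^{-\alpha_a+\theta(a,x)}d\sigma_a(x)$. The other users keep their laws. Let $\pi_\theta$ be the probability measure proportional to $Q$ times this product measure.

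Write $r\bm1+\bm z$ for the type counts of the released users. For independent uniform types, the method of types and Pinsker's inequality~\cite{cover} show that $\bm z$ has probability at most $e^{-\|\bm z\|^2/(2u)}$, and that $\bm0$ has probability at least $(u+1)^{-K}$. Under $\pi_0$, these probabilities are reweighted by $e^{\Phi(\bm N^*+\bm z)-\langle\bm\alpha,\bm z\rangle}$. By~\eqref{eq:onesided} and $A/n\le1/(4u)$,
\[
\pi_0(\bm z)\le\frac{\pi_0(\bm z)}{\pi_0(\bm 0)}\le(u+1)^Ke^{-\|\bm z\|^2/(4u)}.
\]
Let $\tau=1/(64K^2)$. If $\|\theta\|_\infty\le\tau$, then $\pi_\theta\le e^{2\tau u}\pi_0$. There are at most $(u+1)^K$ values of $\bm z$, so
\[
\pi_\theta(\|\bm z\|>r/2)\le(u+1)^{2K}e^{-u/(32K^2)}\le\tfrac12,
\]
because $u/K^4$ exceeds a large constant. The released users are exchangeable. Hence, for all such $\theta$, each of them has each type with probability at least $1/(4K)$.

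\emph{A nearly stationary weight.} Let $\Psi(\theta)=\E_{\pi_\theta}\mathcal E$, and label the users so that user $1$ is released. Differentiation and exchangeability give
\[
\Psi'(\theta)[\varphi]=u\,\E_{\pi_\theta}\big[(\mathcal E-\Psi(\theta))\,\varphi(a_1,x_1)\big].
\]
By (F5), there is a $\theta$ with $\|\theta\|_\infty\le\tau$ such that, with $c=\Psi(\theta)$,
\begin{equation}\label{eq:stationary}
\E_{\pi_\theta}\big|\E_{\pi_\theta}[\mathcal E-c\mid a_1,x_1]\big|\le2\varepsilon/(\tau u).
\end{equation}
Let $\lambda$ be the product measure of the values of the other $n-1$ users, and let $V(x)=\int Q(x,\bm y)\,d\lambda$. The conditional expectation in~\eqref{eq:stationary} equals $\int Q(\mathcal E-c)\,d\lambda/V$ evaluated at $x_1$. Given $a_1=a$, the law of $x_1$ is proportional to $e^{\theta(a,x)}V(x)\,d\sigma_a(x)$. Conditioning on $a_1=a$ costs a factor $4K$, and removing $e^\theta$ costs a factor $e^{2\tau}\le2$. This proves the claim with the factor $16K\varepsilon/(\tau u)\le CBK^5\varepsilon/n$.
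\end{proof}

\subsection{Dividing the Degree Among the Users}
For $\kappa\ge\kappa_0$, set
\begin{equation}\label{eq:params}
s=\kappa^{1/4},\ \ L=e^s,\ \ J=\Big\lceil\kappa\Big(1+\frac6s\Big)\Big\rceil,\ \ \rho=\frac1{8L^2D}.
\end{equation}
Let $w(x)=\min\{1,(\rho/x)^J\}$, and let $\sigma_0$ be the probability measure on $[0,1]$ with density proportional to $w$. Note that $\rho\le\int_0^1w\le2\rho$.

\begin{lemma}\label{lem:growth}
Let $(1-1/s)n\le N\le n$, and let $Q$ be a symmetric polynomial of degree at most $D$ that is positive on $[0,1]^N$. Then $V(x)=\int Q(x,\bm y)\,d\sigma_0^{N-1}(\bm y)$ satisfies
\begin{equation}\label{eq:growth}
\int_0^1V\,d\sigma_0\le2s\int_0^{2L\rho}V\,d\sigma_0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $Z=\int Q\,d\sigma_0^N$, and let $\mathcal B$ be the set of points with fewer than $N/s$ coordinates in $[0,2L\rho]$. The function $I(\xi)=\int_{\mathcal B}Q(\xi\bm x)\,d\sigma_0^N(\bm x)$ is a polynomial of degree at most $D$.

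Let $\xi\in[1/(2L),1/L]$. We always have $w(x)\le w(\xi x)$, and $w(x)\le L^{-J}w(\xi x)$ if $x>2L\rho$. Every point of $\mathcal B$ has at least $(1-2/s)n$ coordinates of the latter kind. Changing variables to $\xi\bm x$ gives
\[
0\le I(\xi)\le L^{-J(1-2/s)n}(2L)^nZ .
\]
By (F1), $I(1)$ is at most $(8L)^D$ times this bound. Thus $I(1)\le e^{n\omega}Z$, where
\begin{align*}
\omega&=\kappa(s+\ln8)-J(s-2)+s+\ln2\\
&\le-\kappa\,(4-\ln8-12/s)+s+1\le-1 .
\end{align*}
So, under the probability measure $Q\,d\sigma_0^N/Z$, at least $N/s$ coordinates lie in $[0,2L\rho]$ with probability at least $1/2$. By symmetry, the first coordinate lies there with probability at least $1/(2s)$, which is~\eqref{eq:growth}.
\end{proof}

\subsection{Two Univariate Estimates}

\begin{lemma}\label{lem:complex}
Let $j\ge2$ be an integer, $0<r\le1$, and $W$ a polynomial of degree at most $1/r$. Then, for complex $z$ with $|z|\le r/2$,
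\[
|W(z)|\le\frac{C_0^{\,j}}r\int_{-1}^1|W(x)|\min\{1,(r/|x|)^j\}\,dx .
\]
\end{lemma}

\begin{proof}
Denote the integral by $M$, and let
\[
G(\zeta)=W(\sin\zeta)\cos\zeta\,\Big(\frac{\sin(\zeta/r)}{\zeta/r}\Big)^j .
\]
Substitute $x=\sin\zeta$ on each real interval $|\zeta-l\pi|\le\pi/2$, $l\in\mathbb Z$. For $l=0$ we have $|\zeta|\ge|x|$, so this interval contributes at most $M$ to $\|G\|_1$. For $l\neq0$, the last factor has modulus at most $r^j/l^2$, so the contribution is at most $M/l^2$. Hence $\|G\|_1\le5M$.

The Fourier transform of $G$ is supported in $[-\Omega,\Omega]$ with $\Omega=(j+2)/r$. Fourier inversion gives $|G(\zeta)|\le\frac\Omega\pi e^{\Omega|\zeta|}\|G\|_1$ for all complex $\zeta$. Every $z$ with $|z|\le r/2$ equals $\sin\zeta$ for some $|\zeta|\le r$. For such $\zeta$, both $|\cos\zeta|$ and $|\sin(\zeta/r)/(\zeta/r)|$ are at least $1/2$, and the claim follows.
\end{proof}

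The classical lower bound for $|x|$~\cite{newman,bulanov} compares $W(v)$ with $W(-v)$ on a logarithmic scale, by means of the kernel
\[
\psi(u)=\ln\coth\frac{|u|}2,\qquad\int_{\mathbb R}\psi=4\sum_{l\ge1\text{ odd}}\frac1{l^2}=\frac{\pi^2}2 .
\]
We need a version in which local growth replaces the degree.

\begin{lemma}\label{lem:newman}
Let $L\ge8$, $H\ge1$ and $\rho_0>0$. Let $W\ne0$ be a polynomial with
\begin{equation}\label{eq:doubling}
\max_{|z|\le L\rho_0}|W(z)|\le e^H\max_{|z|\le\rho_0}|W(z)| .
\end{equation}
Then there is a list of at most $H/\ln(L/4)$ real numbers $u_l$ such that, whenever $0<v\le\rho_0/H$ and $\ln v$ is not in the list,
\[
|W(v)|\le|W(-v)|\exp\Big(9+\sum_l\psi(\ln v-u_l)\Big).
\]
\end{lemma}

\begin{proof}
Rescale so that $L\rho_0=1$ and $\max_{|z|\le1}|W|=1$. Choose $z_0$ with $|z_0|\le1/L$ and $|W(z_0)|\ge e^{-H}$. Let $\zeta_l$ be the zeros of $W$ in $|z|<2/L$, with multiplicity, and write
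\[
W(z)=W_1(z)\prod_l\frac{z-\zeta_l}{1-\bar\zeta_lz}.
\]
By the maximum principle, $|W_1|\le1$ on the unit disc. Each factor of the product has modulus at most $4/L$ at $z_0$, so there are at most $H/\ln(L/4)\le2H$ factors.

The function $-\ln|W_1|$ is non-negative and harmonic in $|z|<2/L$, and it is at most $H$ at $z_0$. By Harnack's inequality it is at most $3H$ at $0$. With $\xi=Lv/2\le1/(2H)$, its values at $\pm v$ therefore differ by at most $12H\xi/(1-\xi^2)\le8$. Between $v$ and $-v$, the terms $\ln|1-\bar\zeta_lz|$ change by at most $2H\cdot6/(HL^2)<1$ in total. Finally, zeros at the origin contribute nothing, and for $\zeta_l\ne0$,
\[
\Big|\frac{v-\zeta_l}{v+\zeta_l}\Big|\le\frac{v+|\zeta_l|}{|v-|\zeta_l||}=e^{\psi(\ln v-\ln|\zeta_l|)} .
\]
Take $u_l=\ln|\zeta_l|$ and undo the scaling.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The upper bound is~\eqref{eq:upper}. For the lower bound, we first prove the following claim. Let $\kappa\ge\kappa_0$, and let $P,Q$ have degree at most $D$, with $Q>0$ and
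\begin{equation}\label{eq:hyp}
\Big|P-Q\sum_{i=1}^n|x_i|\Big|\le\varepsilon Q\quad\text{on }[-1,1]^n .
\end{equation}
Then
\begin{equation}\label{eq:claim}
\varepsilon/n\ge D^{-1}\exp\big(-\pi\sqrt\kappa-O(\kappa^{1/4})\big).
\end{equation}
Averaging $P$ and $Q$ over permutations and sign changes preserves~\eqref{eq:hyp}. We may thus assume that both are symmetric, and even in each variable.

\emph{Step 1: Parameters.} In addition to~\eqref{eq:params}, let $H=\kappa(s+C_1)$, where the constant $C_1$ is large enough that
\begin{equation}\label{eq:H}
32sL\,(2C_0L)^{J+1}\le e^H .
\end{equation}
This is possible since $(J+1)s=\kappa s+O(\kappa)$. Set
\begin{gather*}
\nu=\lfloor H/\ln(L/4)\rfloor,\qquad\delta=1/(3\nu+1),\\
K=3\nu+1+\lceil(\pi\sqrt\nu+1)/\delta\rceil,\qquad v_*=\rho e^{-K\delta}/H .
\end{gather*}
Then $\nu=\kappa(1+O(1/s))$, $K=O(\kappa^{3/2})$ and $K\delta\le\pi\sqrt\nu+3$. Consequently,
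\begin{equation}\label{eq:vstar}
v_*\ge D^{-1}\exp\big(-\pi\sqrt\kappa-O(s)\big).
\end{equation}
For $a\in[K]$, let $\sigma_a$ be uniform on $I_a=[v_*e^{(a-1)\delta},v_*e^{a\delta}]$, a subinterval of $[0,\rho/H]$. Let $I_0=[0,\rho]$, and note that $\sigma_0$ is at least half the uniform law on $I_0$. All these intervals lie in $[0,2L\rho]$ and have length at least $2L\rho\gamma$, where $\gamma=v_*\delta/(2L\rho)$ satisfies $\ln(1/\gamma)=O(\sqrt\kappa)$.

\emph{Step 2: Averaging out most users.} Let $n'=\lceil n/s\rceil$. Integrate $Q$ and $P-Q\sum_{i>n'}x_i$ against $\sigma_0$ in each of the last $n-n'$ variables, and call the results $Q_1$ and $P_1$. They are symmetric, even in each variable and of degree at most $D$, and they satisfy~\eqref{eq:hyp} with $n'$ in place of $n$. By Lemma~\ref{lem:growth} with $N=n-n'+1$, the polynomial $Q_1$ satisfies~\eqref{eq:growth} in each variable, for all fixed values of the others.

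We check the hypothesis of Lemma~\ref{lem:error} for $Q_1$ and $\sigma_0,\dots,\sigma_K$. Let $M=Q_1(\bm x^*)$ be the maximum of $Q_1$ on $[0,2L\rho]^{n'}$. Applying~\eqref{eq:growth} to each variable of type $0$ shows that $e^\Phi\le(2s)^{n'}M$.

For the opposite bound, consider a box $\prod_iI_{a_i}$, and let $\bar Q$ be the uniform average of $Q_1$ over it. Let $\bm Y$ be uniform on the concentric box with half the side lengths. For $|\xi|\le\gamma/4$, the point $\bm Y_\xi=\bm Y+\xi(\bm x^*-\bm Y)$ is uniform on a sub-box of $\prod_iI_{a_i}$ with at least a quarter of the side lengths. Hence $0\le\E Q_1(\bm Y_\xi)\le4^{n'}\bar Q$. This expectation is a polynomial in $\xi$ of degree at most $D$ with value $M$ at $\xi=1$. By (F1), $M\le(8/\gamma)^D4^{n'}\bar Q$, and so $e^\Phi\ge2^{-n'}\bar Q\ge8^{-n'}(\gamma/8)^DM$. As $D\le s\kappa n'$, the hypothesis holds with $B=O(\kappa^2)$.

\emph{Step 3: Reduction to one user.} Apply Lemma~\ref{lem:error} with $\mathcal E=P_1/Q_1-\sum_ix_i$, and define
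\begin{align*}
V(x)&=\int Q_1(x,\bm y)\,d\lambda,\\
U(x)&=\int\Big[P_1(x,\bm y)-\Big(c+\sum_iy_i\Big)Q_1(x,\bm y)\Big]d\lambda,
\end{align*}
and $W(x)=U(x)+xV(x)$. The polynomials $U,V$ are even and have degree at most $D$. Also, $V$ is positive on $[0,1]$ and satisfies~\eqref{eq:growth}, because that inequality is linear. Since $W(-x)=U(x)-xV(x)$, we have
\begin{gather}
W(z)-W(-z)=2zV(z),\label{eq:odd}\\
\int|W(-x)|\,d\sigma_a\le\eta\int V\,d\sigma_a\qquad(0\le a\le K),\label{eq:small}
\end{gather}
with $\eta=\kappa^{O(1)}\varepsilon/n$. By~\eqref{eq:vstar}, the claim follows if $\eta>e^{-9}v_*$. Suppose instead that $\eta\le e^{-9}v_*$, so that in particular $\eta\le\rho$.

\emph{Step 4: Growth of $W$.} Scale $\lambda$ so that $\int V\,d\sigma_0=1$. By~\eqref{eq:growth}, $\int_0^{2L\rho}Vw\,dx\ge\rho/(2s)$. Thus some $x_0\in[0,2L\rho]$ has $V(x_0)w(x_0)\ge1/(4sL)$. Let $\rho_0=\max(\rho,x_0)$. By~\eqref{eq:odd} and the maximum principle for $V$,
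\[
\max_{|z|\le\rho_0}|W|\ge\rho_0V(x_0)\ge\frac\rho{4sL}\Big(\frac{\rho_0}\rho\Big)^{J+1}.
\]
Let $w_1(x)=\min\{1,(\rho/|x|)^{J+1}\}$. On $[0,1]$ we have $w_1\le w$ and $xw_1\le\rho w$. By~\eqref{eq:odd} and~\eqref{eq:small} with $a=0$,
\[
\int_{-1}^1|W|w_1\,dx\le2\int_0^1\big(|W(-x)|+\rho V\big)w\,dx\le8\rho^2 .
\]
Apply Lemma~\ref{lem:complex} with $j=J+1$ and $r=2L\rho_0$, which satisfies $\rho\le r\le1/(2D)$. The weight in that lemma is at most $(r/\rho)^{J+1}w_1$, so
\[
\max_{|z|\le L\rho_0}|W|\le8\rho\,(2C_0L)^{J+1}\Big(\frac{\rho_0}\rho\Big)^{J+1}.
\]
By~\eqref{eq:H}, condition~\eqref{eq:doubling} holds. Lemma~\ref{lem:newman} provides at most $\nu$ numbers $u_l$.

\emph{Step 5: Contradiction.} By~\eqref{eq:small}, each $I_a$, $a\in[K]$, contains a point $v_a$ with $|W(-v_a)|\le\eta V(v_a)$. By~\eqref{eq:odd}, $|W(v_a)|\ge v_aV(v_a)$.

Extend the intervals $\ln I_a$ to a grid of cells of length $\delta$ on $\mathbb R$. For each $l$, discard one cell containing $u_l$ and its two neighbors. At least $K-3\nu$ indices $a\in[K]$ remain. For each of them, Lemma~\ref{lem:newman} gives
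\[
\sum_l\psi(\ln v_a-u_l)\ge\ln(v_a/\eta)-9\ge(a-1)\delta .
\]
Since $\psi(u)$ decreases in $|u|$, the term $\delta\,\psi(\ln v_a-u_l)$ is at most the integral of $\psi(\cdot-u_l)$ over the cell adjacent to $\ln I_a$ on the side of $u_l$. For fixed $l$, these cells are distinct. Summing over the remaining $a$ yields
\[
\frac{\pi^2\nu}2\ge\delta^2\sum_{i=0}^{K-3\nu-1}i\ge\frac{\delta^2(K-3\nu-1)^2}2\ge\frac{(\pi\sqrt\nu+1)^2}2 .
\]
This contradiction proves~\eqref{eq:claim}.

\emph{Step 6: All parameters.} Since $|x|=2\ReLU(x)-x$, an approximant of degree $D$ for the average TS gives one of degree $D+1$ for $\sum_i|x_i|$, with $2n$ times the error. So~\eqref{eq:claim} proves the theorem for $\kappa\ge\kappa_0$.

If $\kappa<\kappa_0$, let $n_1=\min(n,D)$. Repeat each of $n_1$ variables $\lfloor n/n_1\rfloor$ times and set the other inputs to zero. This shows that $\R(n,D)\ge\frac12\R(n_1,D)$. As $D\le\kappa_0n_1\le\kappa_0D$, the case already proved gives $\R(n_1,D)\ge\R(n_1,\kappa_0n_1)=\Omega(1/D)$. \qed

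\subsection{The Exact Constant for Many Users}
For $D=o(n)$, a moment-matching argument shows that division gains nothing even in the leading constant.

\begin{thm}\label{thm:const}
Let $f$ be continuous on $[-1,1]$. Let $P,Q$ have degree at most $D$, with $Q>0$ and $|P/Q-\frac1n\sum_if(x_i)|\le\epsilon$ on $[-1,1]^n$. Then, for every $k\ge0$,
\[
\epsilon\ge E_{D+k}(f)-10\sqrt\kappa\,E_k(f).
\]
In particular, $D\,\R(n,D)\to\beta/2$ if $D\to\infty$ and $D/n\to0$.
\end{thm}

\begin{proof}
We first bound how far weighting by $Q$ can move an average, in the spirit of the covering radius bound of~\cite{tietavainen}. Let $\mu$ be a probability measure on $[-1,1]$, and let $\E_Q$ be the expectation under the probability measure proportional to $Q\,d\mu^n$. Let $|\varphi|\le1$, $\int\varphi\,d\mu=0$ and $S=\sum_i\varphi(x_i)$. We claim that
\begin{equation}\label{eq:tilt}
|\E_QS|\le5n\sqrt\kappa .
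\end{equation}
This is trivial for $\kappa>1/4$. Otherwise, let $\tau=\sqrt\kappa/2$ and $G(\xi)=\max_\pm\E_Qe^{\pm\xi S}$. Each monomial of $Q$ involves at most $D$ variables, so $Z(\xi)=\E_Q\prod_i(1+\xi\varphi(x_i))$ is a polynomial of degree at most $D$. Recall that $e^{y-y^2}\le1+y\le e^y$ for $|y|\le1/2$. By convexity, $0\le Z\le G(\tau)$ on $[-\tau,\tau]$. The Cauchy--Schwarz inequality and (F1) give
\[
G(\tau)^2\le G(2\tau)\le e^{4\tau^2n}\max_\pm Z(\pm2\tau)\le(4e)^DG(\tau).
\]
Jensen's inequality yields $\tau|\E_QS|\le D\ln(4e)$, which implies~\eqref{eq:tilt}.

By duality for best uniform approximation~\cite{cheney}, there are probability measures $\mu_\pm$ on $[-1,1]$ with equal moments up to order $D+k$ and $\int f\,d\mu_+-\int f\,d\mu_-=2E_{D+k}(f)$. Let $h$ be the best polynomial of degree at most $k$ for $f$. Both $Q$ and $P-\frac Qn\sum_ih(x_i)$ have degree at most $D+k$. Therefore, $c=\E_Q[P/Q-\frac1n\sum_ih(x_i)]$ is the same for $\mu=\mu_+$ and $\mu=\mu_-$. After centering, $f-h$ is bounded by $2E_k(f)$, so~\eqref{eq:tilt} gives
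\[
\Big|c-\int(f-h)\,d\mu_\pm\Big|\le\epsilon+10\sqrt\kappa\,E_k(f).
\]
The two integrals differ by $2E_{D+k}(f)$, which proves the inequality.

For $f=\ReLU$ and $k=\lceil\xi D\rceil$ with fixed $\xi>0$, (F2) now gives $\liminf D\,\R(n,D)\ge\beta/(2+2\xi)$. Let $\xi\to0$. The matching bound is $\R(n,D)\le E_D(\ReLU)$.
\end{proof}

\section{Consequences for ByITFL}
A rule need not compute the total TS explicitly. Nevertheless, its output determines an approximant of the total TS of the same degree.

\begin{thm}\label{thm:flt}
For all positive integers $n_0,n_1$ with $n_0+n_1=n$,
\begin{equation}\label{eq:reduction}
\A(n,D)\ge\frac{n_0n_1}{3n^2}\,\R(n_1,D).
\end{equation}
If $n\ge2$ and $D\le n^5$, then $\A(n,D)$ is given by~\eqref{eq:law}.
\end{thm}

\begin{proof}
Choose an orthonormal basis with $\g_0=\mathbf e_1$, and let a rule $\mathbf P/Q$ of degree $D$ have error $\epsilon$. Give $n_0$ users the update $(\mathbf e_1+\mathbf e_3)/\sqrt2$, and the others the updates $x_i\mathbf e_1\pm\sqrt{1-x_i^2}\,\mathbf e_2$, $i\in[n_1]$. Let $\alpha=n_0/\sqrt2$ and $S=\sum_{i\le n_1}\ReLU(x_i)$. The third coordinate of the error gives
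\[
|(\alpha+S)P_3-\alpha Q|\le n\epsilon\,Q .
\]
Averaging over the signs removes all odd powers of the square roots. We obtain polynomials $\hat P$ and $\hat Q>0$ in $x_1,\dots,x_{n_1}$, of degree at most $D$, that satisfy the same inequality.

If $n\epsilon\le\alpha/2$, then $\hat P\ge\alpha\hat Q/(2n)>0$, since $\alpha+S\le n$. Hence
\[
\Big|\frac{\alpha(\hat Q-\hat P)}{\hat P}-S\Big|\le\frac{2n^2\epsilon}\alpha,
\]
and so $\R(n_1,D)\le2n^2\epsilon/(\alpha n_1)$. If $n\epsilon>\alpha/2$, this bound exceeds one and holds trivially. This proves~\eqref{eq:reduction}.

Now take $n_0=\lceil n/(2+\sqrt\kappa)\rceil$. Then $n_1\ge n/3$, the prefactor in~\eqref{eq:reduction} is at least $1/(18+9\sqrt\kappa)$, and
\[
\sqrt{D/n_1}\le\sqrt\kappa\,(1+3n_0/n)\le\sqrt\kappa+3+3\sqrt\kappa/n .
\]
For $D\le n^5$, the last term is at most $3\kappa^{1/4}$. Theorem~\ref{thm:main} gives the lower bound in~\eqref{eq:law}, and~\eqref{eq:upperA} gives the upper bound.
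\end{proof}

\begin{corollary}
Suppose that~\eqref{eq:decode} holds for $D=1$. The optimal error among all rules whose degree satisfies~\eqref{eq:decode} is
\[
\Theta\Big(\frac{m+t-1}{n-2b-p-1}\Big),
\]
and polynomial TSs attain this order.
\end{corollary}

\begin{proof}
The largest admissible degree is $D=\lfloor\frac{n-2b-p-1}{m+t-1}\rfloor-1$, which lies in $[1,n)$. In this range, Theorem~\ref{thm:flt} gives $\A(n,D)=\Theta(1/D)$, and the rule of Section~\ref{sec:scheme} uses a polynomial TS.
\end{proof}

This limit is not caused by inputs with a small total TS. Taking $n_0=\lceil n/2\rceil$ in the proof of~\eqref{eq:reduction} gives the bound $\Omega(1/D)$, for $D\le n$, on inputs whose average TS exceeds $1/3$.

\section{Conclusion}
We determined how accurately one quotient of polynomials can approximate an average of $n$ ReLUs and the FLTrust aggregate. The error follows Bernstein's rate up to degree about $n$, and beyond that it decays with Newman's exponent at the degree per user. The polynomial TSs of ByITFL are therefore order-optimal among all rules that meet its decoding condition. Our bounds agree up to a constant factor for bounded $D/n$, and in the leading term of the exponent as $D/n\to\infty$. The next term of the exponent remains open, as does the limit of $D\,\R(n,D)$ at a fixed positive ratio $D/n$.

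\end{document}
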